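# An Exponential Barrier for Path-Based Relaxations of the Random Time-Dependent TSP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact methods for the time-dependent traveling salesman problem (TDTSP) obtain lower bounds by pricing routes that may repeat vertices, and they tighten these bounds by giving the pricing problem more memory. We determine how much memory is needed on random instances. Every arc of the complete digraph on $n$ vertices offers departures according to an independent Poisson process of rate one, and travel times are given by earliest arrivals. We prove that the optimal tour duration converges to $\ln 2$ and that a polynomial-time heuristic comes within 4% of it. The lower bounds, however, stay at $1/e$. For every $\varepsilon>0$ there is a $\kappa>0$ such that, with high probability, no Branch-and-Price tree with at most $e^{\kappa n}$ leaves proves a bound above $1/e+\varepsilon$. This holds even if every leaf uses $e^{\kappa n}$ pricing states, all subtour elimination constraints, and $\kappa n^2/\ln n$ further constraints. We assume that the tree branches on arcs, that states and constraints refer to the vertex sequence and not to the clock, and that each leaf adapts its relaxation to the instance through at most $\kappa n^2$ bits. The exponential order of the number of states is optimal. In particular, the $k$-cycle-free bound over routes with $n$ arcs converges to $1/e$ if and only if $k=o(n)$.

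**Keywords:** traveling salesman problem; column generation; state-space relaxation; random temporal graph

## 1. Introduction

The success of integer programming for the traveling salesman problem rests on the strength of its relaxations. For the asymmetric problem (ATSP) with independent uniform costs, this strength has a classical explanation: the assignment relaxation alone is asymptotically exact [1,2].

Once travel times depend on the time of departure, the picture changes. Hansknecht, Joormann and Stiller [3] developed a Branch-and-Price algorithm for the general time-dependent TSP (TDTSP). Its central task is to find a path in the time-expanded graph that repeats no vertex of the original graph. Since this is too expensive, they exclude only cycles of length at most $k$. None of their random instances with 40 vertices is solved within an hour, and they point to better shortest path variants as a likely source of progress. The recent solver of Soulignac [4] uses far more refined, adaptive memories, and reaches 50 customers on benchmarks without time windows.

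This raises the question of whether some affordable pricing problem makes the bound tight on typical instances. We answer it for a time-dependent counterpart of the random ATSP, defined in Section 1.1. The following statements hold with high probability.

1. The optimal tour has duration $\ln 2+o(1)\approx0.693$ (Theorem 1).
2. Branch-and-Price cannot raise the lower bound a constant above $1/e\approx0.368$ unless the number of pricing states or the number of leaves is $2^{\Omega(n)}$ (Theorems 2 and 3). Here the tree branches on arcs of the original graph. Each leaf may use all subtour elimination constraints, any state space on vertex sequences, and $o(n^2/\ln n)$ linear constraints on its transitions. It may select these after seeing the instance, through $o(n^2)$ bits.
3. For every $\kappa>0$, a pricing problem with $e^{\kappa n}$ states does raise the bound by a constant (Proposition 1).
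4. A tour of duration at most $0.72$ can be found in polynomial time (Theorem 4).

Our main result is the second. It shows that a ratio of $e\ln2\approx1.884$ between optimum and bound survives every subexponential scheme of this kind, including those not yet invented. It does not cover cuts or branching decisions that refer to time-indexed variables.

### 1.1. Preliminaries

Let $V$ be a set of $n$ vertices with a source $s$. A *timetable* assigns to each arc $(u,v)$, $u\ne v$, an independent Poisson process of rate one on $[0,\infty)$. Its points are the *departures* from the tail $u$ to the head $v$.

A *journey* starts at some vertex and takes departures at increasing times, each from the vertex at which it is waiting. Rides are instantaneous. We let $\theta+c_{uv}(\theta)$ be the earliest time at which $v$ can be reached from $u$ using departures after $\theta$, and we put $c_{vv}=0$.

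At any fixed moment, the waiting times on the arcs are independent exponential variables, as in the mean-field model of the static problem. Passing to earliest arrivals is the same closure operation that is used to generate the instances of [3]. The functions $c$ satisfy both the first-in-first-out (FIFO) property and the time-dependent triangle inequality.

For a word $w=w_1\dots w_{n-1}$ over $V\setminus\{s\}$, the *duration* $c(w)$ is the arrival time of the route $s,w_1,\dots,w_{n-1},s$ started at time zero. A *tour* is such a word with distinct letters. If a journey from $s$ visits the letters of $w$ in order and is back at $s$ by time $t$, then $c(w)\le t$. We write *whp* for "with probability tending to one".

**Lemma 1.** *Let $\Lambda_r=\ln(en/r)$. The following event $\mathcal G$ holds whp. For all $\theta\in[0,n]$ and $r\ge1$, using only the departures in $(\theta,\theta+30\Lambda_r/n]$, every set of $r$ vertices can reach more than $n/2$ vertices and can be reached from more than $n/2$ vertices.*

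**Proof.** Fix a set of $r\le n/2$ vertices and a starting time. The time $\tau$ needed to reach more than $n/2$ vertices is a sum of independent exponential variables of rates $i(n-i)\ge in/2$, for $r\le i\le n/2$. Hence
$$\mathbb E\,e^{rn\tau/4}\le\prod_i\Bigl(1-\frac r{2i}\Bigr)^{-1}\le\exp\Bigl(\sum_i\frac ri\Bigr)\le e^{r\Lambda_r},$$
and $\Pr(\tau>28\Lambda_r/n)\le e^{-6r\Lambda_r}$. The same holds with time reversed.

There are at most $e^{r\Lambda_r}$ sets of size $r$, and $r\Lambda_r\ge\ln n$. A union bound over the sets, over $r$, and over the $O(n^2)$ relevant multiples of $1/n$ proves the claim. ∎

On $\mathcal G$ we have $c_{uv}(\theta)\le\Delta:=60\ln(en)/n$ for all $u,v$ and all $\theta\le n-1$.

We also need the speed of a branching random walk. A *Yule process* starts with one particle, and every particle gives birth at rate one. Mark each birth independently with probability $x\in(0,1]$, and let $H_x(h)$ be the largest number of marks on an ancestral line at time $h$. The sum of $e^{\beta\cdot\text{marks}}$ over the particles at time one has mean $\exp(1-x+xe^\beta)$.

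By the Hammersley–Kingman–Biggins theorem [5], $H_x(h)/h$ converges almost surely, along the integers, to
$$\rho(x):=\min_{\beta>0}\frac{1-x+xe^\beta}{\beta}.$$
Note that $\rho(1)=e$. Fatou's lemma gives
$$\liminf_{h\to\infty}\ \mathbb E H_x(h)/h\ \ge\ \rho(x).\tag{1}$$

### 1.2. Related Work

State-space relaxations for routing go back to Christofides, Mingozzi and Toth [6]. They include $k$-cycle-free paths [7] and ng-routes [8], which are used for the TDTSP in [3] and [4], respectively. Fluschnik, Kellerhals and Renken [9] study the running time needed to avoid short repetitions in a path. Our concern is the quality of the resulting bound.

Exponential size lower bounds are known for exact linear formulations of the TSP [10], and recently for approximate linear and semidefinite formulations of the metric TSP [11]. These are worst-case results. Brown-Cohen and Raghavendra [12] prove subexponential lower bounds for linear formulations on random constraint satisfaction problems. In these works the feasible region is fixed before the instance is known. Our class of relaxations is incomparable with theirs: it is built on paths, but it allows adaptation to the instance and branching. A predecessor in spirit is Chvátal's lower bound for random knapsack problems [13].

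Our timetable is a directed version of the random temporal graph [14,15]. Lavrov and Loh [16] and Martinsson [17] studied increasing Hamiltonian paths in random edge orderings, and [16] also analyzes a greedy algorithm with lookahead. The constant $e$ is known to govern long increasing trails [18]. Our journeys may pass through vertices they have already served, which changes the optimum. To our knowledge, neither the limit $\ln2$ nor an average-case lower bound for Branch-and-Price on the TDTSP was known.

We borrow three ideas. Boosting a weak second moment bound by concentration is due to Frieze [19]. Cutting and recombining paths at common states is standard for branching programs. Linear side constraints are handled with the halfspace containers of Braverman, Kol, Moran and Saxena [20].

### 1.3. Structure of This Paper

Section 2 determines the optimal duration. Section 3 defines the relaxations, proves the lower bound, and shows in which respects it is tight. Section 4 analyzes a primal heuristic, and Section 5 lists open questions.

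## 2. The Optimal Tour

**Theorem 1.** *The minimum duration of a tour converges to $\ln2$ in probability.*

**Proof.** Add independent Poisson departures on the loops $(v,v)$. They do not change $c$. Let $Z_t$ count the journeys from $s$ in $[0,t]$ in which every vertex occurs as a head. A given sequence of $m$ heads is realized $t^m/m!$ times in expectation, so
$$\mathbb EZ_t=(e^t-1)^n .$$
A tour of duration at most $t$ forces $Z_t>0$, which proves the lower bound. From now on let $T=\ln2$ and $Z=Z_T$, so that $\mathbb EZ=1$.

*The second moment.* Encode a pair of journeys by the departures that they use. For each departure, record its time, its head, and its type $1$, $2$ or $12$, according to which journeys use it. The tails are determined by these data.

Then $\mathbb EZ^2$ is the mass of the valid encodings, where we sum over heads and types and integrate over ordered times. This measure factorizes over disjoint parts of $[0,T]\times V\times\{1,2,12\}$. The configurations in a part of volume $a$ have total mass $e^a$.

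A *run* is a maximal sequence of consecutive departures of type $12$. Consider an encoding with $k$ runs, and let $k'=\max\{k-1,0\}$. Each run after the first is immediately preceded by a departure of type $1$ or $2$. The head of this departure must be the current position of the other journey. We may therefore remove these $k'$ departures and remember only their times and types, without losing information. The remembered data have mass at most $(2T)^{k'}/k'!$. Let $E$ be the set of removed heads.

Divide $[0,T]$ into $n$ equal cells, and call a cell *mixed* if it contains the first or last departure of a run. Every maximal interval of other cells is either *shared*, containing only type $12$, or *separate*, containing only types $1$ and $2$. A *pattern* consists of the mixed cells, the kinds of these intervals, and the set $E$. Since
$$\sum_{i\le j}\binom ni\le n^{j/4}(1+n^{-1/4})^n\le n^{j/4}e^{n^{3/4}},$$
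there are at most $2^{2k+1}n^{3k/4}e^{2n^{3/4}}$ patterns.

Fix a pattern, and let $a$, $u$ and $r$ be the total shared, mixed and separate lengths. Thus $a+u+r=T$ and $u\le2kT/n$. The configurations of departures with a given head have mass $e^{a+3u+2r}\le8$. A head outside $E$ must still occur in both journeys. By inclusion–exclusion, this reduces the mass to
$$e^{a+3u+2r}-2e^{u+r}+1=1+2e^{u+r}(e^u-1)\le1+4(e^u-1)\le e^{4u}.$$
The product over all heads is at most $8^ke^{4un}\le2^{11k}$. Hence, for an absolute constant $C$,
$$\mathbb EZ^2\le2e^{2n^{3/4}}\sum_{k\ge0}\frac{(Cn^{3/4})^k}{k'!}=e^{O(n^{3/4})}.$$
By Cauchy–Schwarz, $\Pr(Z>0)\ge e^{-O(n^{3/4})}$.

*Boosting the probability.* Divide $[0,T]$ into $W=\lceil n^{7/8}\rceil$ equal windows, and let $q=\lceil n^{5/6}\rceil$. Call a timetable *crowded* if one can choose $q$ windows, and one journey in each, with at least $n^{0.99}$ departures in total. This has probability at most
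$$(Wn)^q\sum_{m\ge n^{0.99}}\frac{(nqT/W)^m}{m!}\le e^{-n^{0.98}}.$$
The set $\mathcal A$ of uncrowded timetables with $Z>0$ therefore has probability at least $e^{-O(n^{3/4})}$.

The windows are independent. By concentration of the Hamming distance [21], the probability of differing from every member of $\mathcal A$ in at least $q$ windows is at most $e^{-q^2/(4W)}/\Pr(\mathcal A)$. This tends to zero, because $q^2/W$ has order $n^{19/24}$.

So whp $\mathcal G$ holds and our timetable agrees with a member of $\mathcal A$ outside at most $q$ windows. Follow a covering journey of that member in the common windows. Each other window is longer than $\Delta$, so we can use it to move to the position that this journey has at the window's end.

We miss at most $n^{0.99}$ vertices. Visiting them afterwards and returning to $s$ takes time at most $(n^{0.99}+1)\Delta=o(1)$. Listing the vertices in the order of their first visits gives the tour. ∎

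**Remark 1.** Times in [3] are discrete. Whp no vertex has an arrival followed by a departure within time $n^{-4}$ during $[0,1]$. Rounding arrival times up to multiples of $n^{-4}$ then preserves every journey in this interval, so our results also hold on this polynomial time grid.

## 3. Limits of Branch-and-Price

We first define a class of relaxations with an arbitrary pricing memory. We then show that every sufficiently dense set of words contains a fast one, except with probability $e^{-\Omega(n^2)}$ once $\mathcal G$ holds. This probability is small enough to cover all the choices available to a solver.

### 3.1. Path-Based Relaxations

**Definition 1.** A *state graph* has *states* arranged in layers $0,\dots,n-1$, and *transitions* between consecutive layers. Each transition carries a letter from $V\setminus\{s\}$. A path $P$ from the first to the last layer spells a word, whose duration we denote by $c(P)$.

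A *relaxation* consists of a state graph, a vector in $\mathbb R^d$ for each transition, and a vector $b\in\mathbb R^d$. With $a(P)$ the sum of the vectors along $P$, its linear program is
$$\min\sum_Pc(P)x_P\quad\text{s.t.}\quad\sum_Pa(P)x_P\le b,\qquad\sum_Px_P=1,\qquad x\ge0.\tag{LP}$$
The relaxation *contains* a tour if some path $P$ spells it and satisfies $a(P)\le b$. A feasible solution is *$\varepsilon$-fast* if $c(P)\le1/e+\varepsilon$ whenever $x_P>0$.

Pricing for (LP) is a time-dependent shortest path problem in the state graph. The $d$ *side constraints* may include the covering constraints and cuts on arcs, positions or states. Durations are evaluated exactly, and time labels do not count as states. Requiring exactly $n$ arcs per route only strengthens the path-based formulation of [3].

An $\varepsilon$-fast solution shows more than a weak bound. For small $\varepsilon$, it remains feasible when all routes that fail to improve on the best known tour are deleted, as is done in [4].

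**Definition 2.** A *$\kappa$-catalog* is a set of at most $e^{\kappa n^2}$ relaxations, fixed before the timetable is drawn. Each member has at most $e^{\kappa n}$ states and at most $\kappa n^2/\ln n$ side constraints.

A solver may examine the instance for as long as it likes before picking a member. Remark 2 shows that some limit on the size of the catalog is necessary.

### 3.2. Fast Routes in Dense Sets

**Lemma 2.** *For every $\varepsilon\in(0,1/2)$ there is a $\kappa_0\in(0,1)$ with the following property. Let $n$ be large, $\sqrt n\le m\le n$ and $\theta\in[0,1]$, and let $S\subseteq V^m$ satisfy $|S|\ge e^{-\kappa_0m}n^m$. Then the probability that $\mathcal G$ holds, but no journey in*
$$\bigl(\theta,\ \theta+(1/e+\varepsilon)m/n\bigr]$$
*visits the letters of a word of $S$ in order, is at most $e^{-\kappa_0nm}$.*

**Proof.** We choose, in this order, a small constant $\alpha>0$, a large integer $\ell$, and a small $\kappa_0\le\alpha/\ell$. Put $\eta=\alpha/6$. An operation lasting time $t/n$ is said to have *cost* $t$.

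A *front* is a nonempty set $X\subseteq V$ with words $w_u$, $u\in X$, of equal length. For each $u$, some journey between $\theta$ and the current time must visit the letters of $w_u$ in order and end at $u$. The front is *full* if $|X|>n/2$. We start with $X=V$ and empty words, and we use three operations on consecutive time intervals.

*Spreading.* On $\mathcal G$, a front of at least $r$ vertices can be made full at cost $30\Lambda_r$. Each newly reached vertex inherits the word of a vertex from which it is reached.

*Slow step.* We are given a full front and sets $T_u\subseteq V$ with $|T_u|\ge pn$. We spend the cost $t=60\ln(2e/p)$. Let $Y$ be the set of vertices $v$ for which there is a $u\in X$ such that $v\in T_u$ and $u$ reaches $v$ during the step. Give $v$ the word $w_uv$ for one such $u$. The step *succeeds* if $|Y|\ge pn/2$.

Condition on the second half of the step's interval. Suppose that every set of at least $pn/2$ vertices is reached there from more than $n/2$ vertices, as $\mathcal G$ guarantees. Fix $Y_0$ with $|Y_0|<pn/2$. Each set $T_u\setminus Y_0$ is then reached from a set $B_u$ with $|B_u|>n/2$.

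If $Y=Y_0$, then no $u\in X$ belongs to $B_u$ or has a departure into $B_u$ during the first half. This has probability at most $e^{-tn/8}$. Summing over $Y_0$, the step fails with probability at most $2^ne^{-tn/8}\le e^{-tn/10}$.

*Fast step.* We are given a full front and sets $T_u\subseteq V^\ell$ with $|T_u|\ge\eta n^\ell$. We spend the cost $t=(1/e+\varepsilon/2)\ell$. The step *succeeds* if it produces a front of at least $n/\ell^4$ vertices whose words have the form $w_uz$ with $z\in T_u$.

Choose $\zeta>0$ with $(1-\zeta)^2e(1/e+\varepsilon/2)>1$. By (1), there is an $h$ with $\mathbb EH_1(h)\ge(1-\zeta)eh$. Run a Yule process at rate $\lambda=(1-\zeta)n$ for time $t/n$. After each period of length $h/\lambda$, keep only one particle of maximum depth.

The periods are independent, and the expected total number of particles is $O(\ell)$. For large $\ell$, the law of large numbers and Markov's inequality show that, with probability at least $1/2$, the process reaches depth $\ell$ and has fewer than $\ell^2$ particles in total.

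We embed $R=\lfloor\eta n/(4\ell^3)\rfloor$ such trials in the step's interval, one after another. Let $U$ be the set of vertices not yet used in this step. A trial starts at some $u\in X\cap U$, which is removed from $U$. A departure from a living particle into $U$ is accepted with probability $\lambda/|U|$. Its head then becomes a child and is removed from $U$. We abort a trial once it has used $\ell^2$ vertices. Thus $|U|\ge(1-\eta/(4\ell))n\ge\lambda$ throughout, and a root is always available.

A trial examines only departures out of its own vertices, and these have not been examined before. Its genealogy is therefore the process described above. Given the genealogy, its vertices are drawn uniformly without replacement from the unused ones.

Hence the first $\ell$ vertices after the root on a deepest line form a uniformly random word of distinct, previously unused vertices. Such words make up at least a $1-\eta/2$ fraction of $V^\ell$. Whatever happened earlier, a trial thus yields a word of $T_u$ with probability at least $\eta/4$.

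Different trials end at different vertices. By Chernoff's bound, we obtain at least $\eta R/8\ge n/\ell^4$ of them, except with probability $e^{-\eta R/32}\le e^{-tn/\ell^5}$.

*Failures.* A failed step is repeated in the next interval, while all travelers wait. We halt the procedure if one of the expansion properties used above is violated, which does not happen on $\mathcal G$.

Given the past, an attempt of cost $t$ fails without halting with probability at most $e^{-tn/\ell^5}$. Let $F$ be the total cost of such failures among the first $m$ attempts. Successive conditioning gives $\mathbb E\,e^{nF/\ell^5}\le2^m$. For small $\kappa_0$ and large $n$ it follows that
$$\Pr(F\ge\varepsilon m/4)\le2^me^{-\varepsilon nm/(4\ell^5)}\le e^{-\kappa_0nm}.\tag{2}$$

*Choosing the targets.* For a word $w$ of length at most $m$, let $\varphi(w)$ be the fraction of its completions in $V^m$ that lie in $S$. Then $\varphi(w)$ is the average of $\varphi(wv)$ over $v\in V$. Moreover $\varphi\le1$ and $\varphi(\emptyset)\ge e^{-\kappa_0m}$.

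We work in rounds, each of which extends the words of a full front by $\ell$ letters. Call $u\in X$ *regular* if
$$T_u=\{z\in V^\ell:\varphi(w_uz)\ge(1-\alpha)\varphi(w_u)\}$$
has at least $\eta n^\ell$ elements. We distinguish two cases.

**Case 1: at least half of the front is regular.** We keep the regular vertices, spread, perform a fast step, and spread again. Apart from failures, this costs $(1/e+\varepsilon/2)\ell+O(\ln\ell)$. Along every surviving word, $\ln\varphi$ decreases by at most $2\alpha$.

**Case 2: more than half of the front is irregular.** We keep the irregular vertices and spread. For each of their words $w$ and for $z\in V^\ell$, let $\psi_w(z)=\varphi(wz)/\varphi(w)$ if this ratio is at least $e$, and let $\psi_w(z)=0$ otherwise. Extend $\psi_w$ to shorter words by averaging. Irregularity gives
$$1\le(1-\alpha)+e\eta+\psi_w(\emptyset),$$
so $\psi_w(\emptyset)\ge\alpha/2$.

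We now append one letter at a time. If the current word is $wz$, the ratios $\psi_w(zv)/\psi_w(z)$ have mean one over $v\in V$. There is an integer $j\ge0$ such that at least an $e^{-2j}/3$ fraction of them are at least $e^{j-1}$. Indeed, otherwise their mean would be at most $e^{-1}+\frac13\sum_{j\ge0}e^{-j}<1$. Since the ratios are at most $n$, we have $j=O(\ln n)$.

Assign such a $j$ to every vertex of the front. Some value $j$ is assigned to at least a $2^{-j-1}$ fraction of the front. We keep that part and spread. We then perform a slow step with $p=e^{-2j}/3$, targeting the letters of ratio at least $e^{j-1}$, and spread again. Apart from failures, this costs $O(j+1)$.

Let $J$ be the sum of the $\ell$ values of $j$ used in the round. Every surviving word $wz$ has $\psi_w(z)\ge(\alpha/2)e^{J-\ell}>0$, and therefore also $\psi_w(z)\ge e$. Along every surviving word, $\ln\varphi$ has thus increased by at least
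$$g=\max\{1,\ J-\ell-\ln(2/\alpha)\}.$$
The round costs $O(J+\ell)$. For $\ell\ge\ln(2/\alpha)$ this is at most $C\ell g$, where $C$ is an absolute constant.

*The total cost.* Follow one surviving word back through the rounds. Since $\varphi\le1$, the gains in Case 2 satisfy
$$\sum g\le\kappa_0m+2\alpha m/\ell\le3\alpha m/\ell .$$
These rounds therefore cost at most $3C\alpha m$ in total.

When fewer than $\ell$ letters remain, we complete one surviving word within $S$, which is possible since its value of $\varphi$ is positive. On $\mathcal G$ this costs $O(\ell\ln n)$, and the same bound applies to any unfinished round. Apart from failures, the cost never exceeds
$$\Bigl(\frac1e+\frac\varepsilon2+O\Bigl(\frac{\ln\ell}\ell\Bigr)+3C\alpha+o(1)\Bigr)m\le\Bigl(\frac1e+\frac{3\varepsilon}4\Bigr)m.$$

Every attempt costs at least one. So if $\mathcal G$ holds and $F<\varepsilon m/4$, the procedure finishes within fewer than $m$ attempts, at cost at most $(1/e+\varepsilon)m$. The lemma follows from (2). ∎

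### 3.3. The Value of the Relaxations

We use the container lemma [20, Theorem 2.6] in its complementary form. For a finite set $Q\subseteq\mathbb R^d$ and $\delta\in(0,1/2]$, there is a family of $(d/\delta)^{O(d)}$ subsets of $Q$ with the following property. For every halfspace $H$, some member is contained in $H\cap Q$ and omits at most $\delta|Q|$ of its points.

**Theorem 2.** *For every $\varepsilon>0$ there is a $\kappa>0$ such that the following holds whp for any given $\kappa$-catalog. Every member that contains at least an $e^{-\kappa n}$ fraction of all tours has an $\varepsilon$-fast solution.*

**Proof.** We may assume $\varepsilon<1/2$. Take $\kappa_0$ from Lemma 2 for $\varepsilon/2$, let $B=\lceil4/\kappa_0\rceil$, and let $\kappa\le\kappa_0/(4B^2)$ be sufficiently small.

Split the $n-1$ positions into $B$ consecutive blocks of lengths $m_i=n/B+O(1)$. Give block $i$ a time period of length $(1/e+\varepsilon/2)m_i/n$. Place these periods in order, with gaps of length $\Delta$ before, between and after them. Their total length, including the gaps, is at most $1/e+\varepsilon$ for large $n$.

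*Recombining paths.* Fix a relaxation as in the statement. For each tour that it contains, fix a path $P$ that spells the tour and satisfies $a(P)\le b$. By the pigeonhole principle, there is a set $\mathcal T$ of at least $e^{-B\kappa n}(n-1)!$ tours whose paths pass through the same states at the $B-1$ block boundaries.

Let $a_i(\pi)$ be the sum of the transition vectors on the $i$th piece of the path of $\pi\in\mathcal T$. For any $\pi_1,\dots,\pi_B\in\mathcal T$, joining the $i$th pieces of the $\pi_i$ gives a path with vector $\sum_ia_i(\pi_i)$.

*Finding fast pieces.* For each $i$, apply the container lemma with $\delta=1/(2B)$ to the points $a_i(\pi)$, adding one coordinate to make them distinct. After discarding small members, we obtain a family $\mathcal C_i$ of $e^{O(\kappa n^2)}$ subsets of $\mathcal T$ such that:

- every member has at least $|\mathcal T|/(2B)$ elements;
- every set $\{\pi\in\mathcal T:\lambda\cdot a_i(\pi)<\mu\}$ with at least $|\mathcal T|/B$ elements includes a member.

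Write $m=m_i$. A word is the $i$th block of at most $(n-1-m)!$ tours. The number of distinct $i$th blocks in a member of $\mathcal C_i$ is therefore at least
$$\frac{e^{-B\kappa n}}{2B}(n-m)^m\ \ge\ \frac{e^{-B\kappa n-2m^2/n}}{2B}\,n^m\ \ge\ e^{-\kappa_0m}n^m .$$

None of these sets depends on the timetable. Over the whole catalog there are $e^{O(\kappa n^2)}$ of them, with an absolute implied constant. For each one, the failure probability in Lemma 2 is at most $e^{-\kappa_0n^2/(2B)}$. If $\kappa$ is small enough, then whp $\mathcal G$ holds and every one of these sets contains a word that some journey visits within the corresponding period.

Let $F_i$ be the set of tours in $\mathcal T$ whose $i$th block is visited by a journey in period $i$. We have shown that $F_i$ meets every member of $\mathcal C_i$. In particular, $F_i$ is nonempty. The gaps allow us to connect the journeys, so any path joined from tours $\pi_i\in F_i$ has duration at most $1/e+\varepsilon$.

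*Satisfying the side constraints.* Consider the polytopes
$$A=\operatorname{conv}\Bigl\{\sum_ia_i(\pi_i):\pi_i\in F_i\Bigr\},\qquad A'=\operatorname{conv}\Bigl\{\sum_ia_i(\pi):\pi\in\mathcal T\Bigr\}.$$
Every point of $A'$ is at most $b$. A common point of $A$ and $A'$ therefore gives an $\varepsilon$-fast solution.

Suppose that they are disjoint. Then there is a vector $\lambda$ such that, with $\mu_i=\min_{\pi\in F_i}\lambda\cdot a_i(\pi)$,
$$\sum_i\lambda\cdot a_i(\pi)<\sum_i\mu_i\qquad\text{for all }\pi\in\mathcal T.$$
Every $\pi\in\mathcal T$ thus satisfies $\lambda\cdot a_i(\pi)<\mu_i$ for some $i$, and one index $i$ serves at least $|\mathcal T|/B$ tours. The set of these tours includes a member of $\mathcal C_i$, so it meets $F_i$. This contradicts the definition of $\mu_i$. ∎

### 3.4. Branching and Valid Inequalities

As in [3], the *compound variable* $y_{uv}$ is the average, with weights $x_P$, of the number of times that $v$ directly follows $u$ in a route. The degree equations are $y(\delta^+(v))=1$ for $v\in V$. The subtour elimination constraints (SECs) are $y(\delta^+(S))\ge1$ for $\emptyset\ne S\subseteq V\setminus\{s\}$.

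A *Branch-and-Price tree over a catalog* branches on the alternatives $y_{uv}=0$ and $y_{uv}=1$. Each leaf picks a member of the catalog that contains all tours consistent with its branching decisions. Its linear program consists of that member, the branching decisions, the degree equations and all SECs. The tree and the choices at its leaves may depend on the instance in any way.

**Theorem 3.** *For every $\varepsilon>0$ there is a $\kappa>0$ such that the following holds whp for any given $\kappa$-catalog. Every Branch-and-Price tree over the catalog with at most $e^{\kappa n}$ leaves has a leaf with an $\varepsilon$-fast solution. In particular, it proves no lower bound above $1/e+\varepsilon$.*

**Proof.** Some leaf is consistent with at least $e^{-\kappa n}(n-1)!$ tours. It fixes at most $n$ variables to one. Suppose that it fixes $f$ variables to zero, and let $d_v$ be the remaining outdegrees.

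By Brègman's inequality [22], the leaf has at most $\prod_v(d_v!)^{1/d_v}$ tours. From $(d!)^{1/d}\le(d+1)/2$ we obtain
$$(d!)^{1/d}\le2^{-1/(d+1)}\bigl((d+1)!\bigr)^{1/(d+1)}.$$
The product is therefore at most $((n-1)!)^{n/(n-1)}2^{-f/n}\le n!\,2^{-f/n}$. It follows that $f\le2\kappa n^2$ for large $n$.

We now enlarge the catalog, independently of the timetable. First let the states of each member remember the last letter, so that $y$ becomes a sum of transition vectors. Then, in all possible ways,

- delete the transitions that use a given set of at most $2\kappa n^2$ arcs;
- add at most $n$ equations $y_{uv}=1$, together with the degree equations;
- add the SECs of a laminar family.

A laminar family has at most $2n$ sets, and there are $e^{O(n\ln n)}$ such families. The enlarged catalog has at most
$$\exp\bigl(\kappa n^2+2\kappa\ln(e/(2\kappa))\,n^2+O(n\ln n)\bigr)$$
members, each with at most $ne^{\kappa n}$ states and $\kappa n^2/\ln n+O(n)$ side constraints. For small $\kappa$, Theorem 2 applies to it.

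Let $K$ be the polytope of $\varepsilon$-fast solutions of our leaf when the SECs are omitted. By Theorem 2, for every laminar family, some point of $K$ satisfies the SECs of that family.

Suppose that no point of $K$ satisfies all SECs. By the minimax theorem, there is a probability vector $\mu$ on the nonempty subsets of $V\setminus\{s\}$ with
$$\max_{x\in K}\sum_S\mu_S\,y(\delta^+(S))<1.$$
Among the vectors minimizing the left side, take one that maximizes $\sum_S\mu_S|S|^2$.

If two sets $S,S'$ in its support intersect and are not nested, move equal weight from them to $S\cap S'$ and $S\cup S'$. By submodularity of cuts, the left side does not increase, whereas $\sum_S\mu_S|S|^2$ does. Hence the support is laminar. No point of $K$ satisfies all its SECs, a contradiction. ∎

### 3.5. Tightness and Cycle-Free Pricing

Any exponential amount of memory is enough to improve the bound. Split the positions into $B$ consecutive blocks of nearly equal length, and forbid repeated letters within each block. A state only has to remember the set of letters used in the current block. This *block relaxation* contains every tour and has at most $(eB)^{n/B}e^{o(n)}$ states.

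**Proposition 1.** *For fixed $B\ge2$, whp every route of the block relaxation has duration at least $z_B-o(1)$, where*
$$z_B=B\ln\Bigl(1+\frac1B\Bigl(1-\frac1B\Bigr)^{B-1}\Bigr)=\frac1e\Bigl(1+\frac{1-1/e}{2B}+O(B^{-2})\Bigr).$$
*Hence, for every $\kappa>0$, some relaxation with at most $e^{\kappa n}$ states contains all tours and whp has a value exceeding $1/e$ by a constant.*

**Proof.** Traversing a block requires a journey with at least $m=\lfloor(n-1)/B\rfloor-1$ distinct heads. We stop this journey when it has exactly $m$. The expected number of such journeys in an interval of length $t$ is at most $n\binom nm(e^t-1)^m$.

Since $\binom nm^{1/m}\to B(1-1/B)^{-(B-1)}$, this expectation is exponentially small for fixed $t<z_B/B$. Take a union bound over the starting times in $[0,1]$ that are multiples of $1/n$. Whp every block of a route ending by time one then takes time at least $z_B/B-o(1)$. As $z_B\le1$, summing over the blocks proves the first claim. The second follows by choosing $B$ large. ∎

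**Corollary 1.** *Consider (LP) with the degree equations and all SECs.*

*(a) With $k$-cycle-free routes, where $1\le k=k(n)\le n-1$, its value converges to $1/e$ in probability if and only if $k=o(n)$.*

*(b) With ng-routes whose neighborhoods have size $o(n)$, its value is whp at most $1/e+o(1)$, even if the neighborhoods are chosen optimally for the instance.*

**Proof.** (a) A route with distinct consecutive vertices needs at least $n$ departures. The probability that a journey from $s$ makes $n$ departures by time $t$ is at most $(nt)^n/n!\le(et)^n$. So the value is whp at least $1/e-o(1)$.

Let $k=o(n)$. Split the positions into blocks of length $k$, and forbid repeated letters within any two adjacent blocks. This needs at most $n\bigl(\sum_{i\le k}\binom ni\bigr)^2=e^{o(n)}$ states. It keeps all tours and allows only $k$-cycle-free routes. Theorem 3, applied to a tree with one leaf, gives the upper bound.

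If instead $k\ge\delta n$ along a subsequence, then Proposition 1 applies with a large $B>2/\delta$.

(b) An ng-state consists of a position, the current vertex, and a subset of its neighborhood. There are $e^{o(n)}$ such states, and $e^{o(n^2)}$ ways to choose the neighborhoods. Theorem 3 applies. ∎

**Remark 2.** The limit on the catalog is optimal up to a logarithmic factor in the exponent. Whp, $O(n^2\ln n)$ bits describe the ordered list of all departures in $[0,0.69]$. Given this list, a state graph of polynomial size can track the last departure used and discard every route that returns by time $0.69$. By Theorem 1, this relaxation whp contains all tours, and its value is at least $0.69$. It is of no use to a solver, since verifying that it contains all tours amounts to proving the bound.

## 4. A Primal Heuristic

Nearly all of the gap lies on the dual side. The minimizer $\beta$ in the definition of $\rho(x)$ satisfies $x=1/(1+(\beta-1)e^\beta)$ and $\rho(x)=xe^\beta$. Substitution and numerical quadrature give
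$$\gamma:=\int_0^1\frac{dx}{\rho(x)}=\int_1^\infty\frac{\beta\,d\beta}{1+(\beta-1)e^\beta}\approx0.7176\approx1.035\ln2.$$

**Theorem 4.** *For every $\varepsilon>0$ there is a polynomial-time algorithm which, given the timetable, whp finds a tour of duration at most $\gamma+\varepsilon$.*

**Proof.** Let $\xi$ be the reciprocal of a large integer. By (1), we can choose $h$ such that $\mathbb EH_x(h)\ge(1-\xi)\rho(x)h$ for all $x\in\{\xi,2\xi,\dots,1-\xi\}$.

While at least $\xi n$ vertices are unvisited, we work in stages of duration $h/n$. In each stage we compute the earliest-arrival tree from the current vertex, restricted to the stage. We follow a path in this tree with the largest number of unvisited vertices, and wait until the stage ends.

Suppose that at least $xn$ vertices are unvisited, and mark $\lceil xn\rceil$ of them. When the tree has $i$ vertices, each of them acquires a child at rate $n-i$, and the child is uniform among the remaining vertices. After rescaling time by $n$, the marked tree thus converges in distribution to the marked Yule process at time $h$. Its law does not depend on earlier stages.

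For large $n$, the gains of these stages therefore dominate independent bounded variables of mean at least $(1-2\xi)\rho(x)h$. By the law of large numbers, the unvisited fraction whp drops from $x+\xi$ to below $x$ in time at most $\xi/((1-3\xi)\rho(x))$. Since $\rho$ is increasing, all stages together take time at most $\gamma/(1-3\xi)$.

Afterwards we repeatedly move to the unvisited vertex that can be reached first. Earliest arrivals discover the vertices in a uniformly random order, independent of the discovery times. With $r$ unvisited vertices, the conditional expected time of a move is therefore at most
$$\sum_{i=1}^{n-1}\Bigl(\frac{n-i}{n-1}\Bigr)^r\frac1{i(n-i)}=O\Bigl(\frac{\ln(en/r)}n\Bigr).$$
A move takes no longer than reaching all vertices, so its conditional second moment is $O(\ln^2n/n^2)$.

By Chebyshev's inequality for martingales, these moves whp take total time $O(\xi\ln(e/\xi))$. Returning to $s$ whp takes time at most $\Delta$. Choosing $\xi$ small proves the claim. ∎

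## 5. Conclusions and Future Work

On the Poisson timetable, the optimal tour takes time $\ln2$, a simple heuristic achieves about $0.718$, and the subexponential relaxations of Section 3 prove at most $1/e$. The FIFO property and the triangle inequality do not prevent this gap. Within our class of methods, neither longer forbidden cycles of length $o(n)$, nor adaptive neighborhoods of size $o(n)$, nor subexponential branching reduces it asymptotically.

The results are asymptotic and concern a model without geometry, whereas the instances of [3] start from points in the plane. It would be useful to know how much of the gap survives there. Our lower bound also leaves open the effect of time-indexed cuts and propagation, and of imposing all facets of the ATSP polytope at once. On the primal side, we do not know whether a polynomial-time algorithm can improve on $\gamma$.
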